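# Lookahead Can Make a Saddle Point Globally Attracting in Mini-Batch Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-gradient SAM (EG-SAM), which adds a lookahead step to Sharpness-Aware Minimization (SAM), comes with two guarantees for its full-batch ODE on quadratic losses: saddle points attract a smaller region than under SAM, and flatter minima attract larger regions. However, the algorithm is run on mini-batches, and it looks ahead on the batch that it uses for the update. We show that both conclusions can then be reversed.

Consider $\beta$-smooth sample losses, a constant learning rate $\eta\le 1/(2\beta)$, batches of $b$ independent samples, and gradient noise at most $\nu\le\beta$ times the distance to a critical point. In every dimension $d\ge2$, we construct noise under which this point attracts EG-SAM in mean square from every initial point, up to a radius proportional to the perturbation radius. The same noise works for every $\beta/2$-smooth loss whose negative curvature is below a constant times $\eta\beta\nu/b$. This threshold is optimal up to a constant for quadratic saddles with one negative eigenvalue. In contrast, no quadratic saddle attracts SAM or its optimistic variant in this way. A mirrored construction repels EG-SAM from sufficiently flat minima, while sharper quadratic minima remain attracting.

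## 1 Introduction

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) seeks flat minima by evaluating gradients at perturbed weights. A side effect of the perturbation is that saddle points can attract nearby trajectories (Compagnoni et al., 2023; Kim et al., 2023). To reduce this effect, *Lookahead Sharpness-Aware Minimization* (Anonymous), called the source paper below, proposes extra-gradient SAM (EG-SAM) and the related optimistic-gradient SAM (OG-SAM). For the full-batch ODE on a quadratic loss, its Proposition 4.1 states that a non-degenerate saddle has a smaller region of attraction (ROA) under EG-SAM than under SAM. Its Proposition 4.2 states that flatter minima have larger ROAs.

One would like to extend these statements to the mini-batch algorithm, and existing results make this plausible. Reusing the batch is a recommended way to run stochastic extra-gradient, and it retains the nonconvex rate of SGD (Mishchenko et al., 2020). The divergence examples of Chavdarova et al. (2019) and Yoon & Loizou (2026) concern games and variational inequalities. For minimization, noise can make SGD converge to a saddle in probability (Ziyin et al., 2022; 2023; Chen et al., 2023). However, this collapse does not hold in mean square. The closest work to ours (Ziyin et al., 2023, Theorem 2) shows that linearized SGD converges to a strict saddle in mean square only from a null set of initial points.

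In this paper, we show that one lookahead step can turn this null set into the whole space. Our contributions are as follows, with $\kappa=\eta\beta\nu/b$, a constant learning rate, and noise that vanishes at the critical point.

(i) For $d\ge2$, we construct $8d$ functions that sum to zero. Adding them to any $\beta/2$-smooth loss with negative curvature at most $c\kappa$ gives sample losses on which a prescribed critical point attracts EG-SAM globally. A version with bounded noise meets all the assumptions of the source paper's convergence theorem.

(ii) We show that the mirrored construction drives EG-SAM away from minima whose curvature is at most $c\kappa$.

(iii) We prove matching bounds on quadratic losses. For saddles with a bounded number of negative eigenvalues, the curvature threshold for global attraction is $\Theta(\kappa)$, uniformly in the dimension.

(iv) We separate the two lookahead methods. For SAM and OG-SAM, the mean-square ROA of a quadratic saddle always lies in a slab.

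The construction adapts the Büttiker–Landauer ratchet from statistical physics (Büttiker, 1987; Landauer, 1988). That anisotropic gradient noise can produce currents in SGD was observed by Chaudhari & Soatto (2018).

## 2 Background

**SAM and EG-SAM.** Let $L=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb R^d$. At iteration $t$, a batch $I_t$ of $b$ indices is drawn uniformly with replacement, and $\ell_{I_t}$ denotes its average loss. We study

$$\hat w_t=w_{t-1}-\theta\eta\nabla\ell_{I_t}(w_{t-1}),\qquad w_t=w_{t-1}-\eta\nabla\ell_{I_t}(\hat w_t+\epsilon_t),\qquad \|\epsilon_t\|\le\rho. \tag{1}$$

With $\epsilon_t=\rho\nabla\ell_{I_t}(w_{t-1})/\|\nabla\ell_{I_t}(w_{t-1})\|$, the case $\theta=0$ is SAM, and $\theta=1$ is Algorithm 1 of the source paper. We use the name EG-SAM for every fixed $\theta>0$. Our results allow any perturbation of norm at most $\rho$ that depends on the past and the current batch.

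**OG-SAM.** Algorithm 2 of the source paper looks ahead with the previous update gradient. It thus replaces the first equation in (1) by $\hat w_t=2w_{t-1}-w_{t-2}$, with $w_{-1}=w_0$.

**Region of Attraction.** We place the critical point at the origin. For fixed $\rho>0$, the iterates need not converge even at a minimum. For $L(w)=\frac12w^\top Hw$, we therefore define

$$\mathrm{ROA}=\{w_0:\ \sup_t\mathbb E\|w_t\|^2<\infty\}.$$

Whenever we prove attraction, we also bound the limiting distance from the origin.

## 3 A Ratchet from Lookahead

### 3.1 Quadratic Sample Losses

A first attempt is to take $\ell_i(w)=\frac12w^\top H_iw$. The mean of the next iterate is then $(I-\eta H+\theta\eta^2\mathbb EH_I^2)w$, up to an error of norm $\eta\beta\rho$. This symmetric matrix dominates $I-\eta H$, so at a strict saddle it has an eigenvalue larger than one. Global attraction in mean square is therefore impossible with such samples.

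### 3.2 The Modified Loss

The following heuristic motivates the construction and is not used in the proofs. For $\rho=0$, a standard expansion (cf. Nichol et al., 2018) identifies the mean step of (1) with a gradient step on

$$\tilde L=L-\tfrac{\theta\eta}{2}\,\mathbb E\|\nabla\ell_I\|^2 .$$

If all sample gradients vanish at the saddle, then $\tilde L\le L$ with equality there. Hence the saddle is not even a local minimum of $\tilde L$.

However, the extra drift depends on the *total* variance of the noise, whereas the diffusion of $\|w\|$ depends on its *radial* variance. When $d\ge2$, the two can oscillate out of phase. The iterate then crosses the ripples of $\tilde L$ more easily in one direction than in the other.

### 3.3 The Construction

Define three $2\pi$-periodic functions:

$$A(z)=\frac{15-2\cos z-\frac14\sin 2z}{2+\sin z},\qquad B(z)=2+\cos z,\qquad f(z)=(2+\sin z)^\theta .$$

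Here $A$ and $B$ will be the radial and tangential variance profiles. Since $[(2+\sin z)A]'+(2+\sin z)B'=-\frac12$, we have

$$Af'+\theta(A+B)'f=-\tfrac\theta2(2+\sin z)^{\theta-1}\le-\tfrac\theta6. \tag{2}$$

It remains to realize these profiles by gradients. Fix $d\ge2$, $0<\nu\le\beta$, $R\in(0,\infty]$ and an orientation $s\in\{+1,-1\}$. Let $\tau\in(0,1/20]$ be a small constant depending only on $\theta$. With $r=\|w\|$, set

$$\delta=\frac{\tau\nu}{\beta},\qquad m(r)=\Big(\frac1r+\frac1R\Big)^{-1},\qquad h=\delta m,\qquad z=\frac s\delta\Big(\log r+\frac rR\Big).$$

Thus $dz/dr=s/h$, and $h$ is the local length scale of the ripples. Let $g=\sqrt{2B}$ and

$$q=sg'(z)+2\delta m'(r)g(z),\qquad p=\Big(\frac{2A(z)-q^2}{g(z)^2}-\frac{(m/R)^2}{d-1}\Big)^{1/2},\qquad P(r)=\int_1^r\frac ph\,dr .$$

For each of the $8d$ indices $i=(j,l,\varphi)\in\{1,\dots,d\}\times\{\pm1\}\times\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, define

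$$U_i(w)=h^2g(z)\cos\Big(P(r)+l\sqrt{\tfrac d{d-1}}\,\frac{w^{(j)}}h+\varphi\Big),\qquad V_i=\tau\beta U_i, \tag{3}$$

where $w^{(j)}$ is the $j$th coordinate and $U_i(0)=0$. The sample losses are $\ell_i=L+V_i$. Note that the $V_i$ do not depend on $L$, $\eta$, $b$ or $\rho$.

## 4 Analysis

**Assumption 4.1.** *(Smoothness) Each $\nabla\ell_i$ is $\beta$-Lipschitz, and $\eta\beta\max(1,\theta)\le\frac12$.*

**Assumption 4.2.** *(Noise) $\|\nabla\ell_i(w)-\nabla L(w)\|\le\nu\min(\|w\|,R)$ for all $i$ and $w$, where $0<\nu\le\beta$ and $R\in(0,\infty]$.*

The learning-rate condition is in force throughout. For $\theta=1$, it is the bound $\eta\le1/(2\beta)$ of the source paper. Noise that vanishes at the saddle corresponds to the Type-II saddles of Ziyin et al. (2023). When $R<\infty$, the variance is at most $\nu^2R^2$. Put

$$\kappa=\eta\beta\nu/b .$$

Below, $c\in(0,\frac12]$ and $C<\infty$ depend only on $\theta$. All proofs are in Appendix A.

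### 4.1 Attraction to Saddles and Repulsion from Flat Minima

**Theorem 4.3.** *Let $\theta>0$, $d\ge2$ and $s=+1$. Let $L=L_0+L_1$ be $\beta/2$-smooth, where $L_1$ is convex and $\beta$-smooth with $\min L_1=L_1(0)=0$, and*

$$\|\nabla L_0(w)\|\le c\kappa\min(\|w\|,R)\quad\text{for all }w.$$

*Then the losses $\ell_i=L+V_i$ average to $L$ and satisfy Assumptions 4.1 and 4.2. For every $w_0$, with $\Delta_0=\|w_0\|^2+L_1(w_0)/\nu$, EG-SAM satisfies the following.*

*(a) If $R=\infty$, then*

$$\mathbb E\|w_t\|^2\le C(1-c\eta\kappa)^t\Delta_0+C(\beta\rho/\kappa)^2 .$$

*(b) For every $R$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\min(\|w_t\|,R)^2\le\frac{C\Delta_0}{\eta\kappa T}+C(\beta\rho/\kappa)^2 .$$

*(c) If $\rho=0$, then $w_t\to0$ almost surely.*

With $R=\infty$, the theorem covers every $\beta/2$-smooth loss with $\nabla L(0)=0$ for which $L+\frac{c\kappa}2\|w\|^2$ is convex: take $L_1=L-L(0)+\frac{c\kappa}2\|w\|^2$. Thus any critical point of such a loss, even a strict maximum, can be made the global attractor.

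For a bounded example, take $R<\infty$ and

$$L(w)=\tfrac12c\kappa R^2\big[\cos(w^{(1)}/R)-\cos(w^{(2)}/R)\big]$$

in the plane, with $L_1=0$. The samples satisfy Assumptions 4.3–4.5 of the source paper, and every local minimum is global. Nevertheless, (b) and (c) apply to the non-degenerate saddle at the origin, even when $w_0$ is a global minimum.

The functions $V_i$ are infinitely differentiable away from the origin. They can be made so everywhere, at the cost of an arbitrarily small increase of $\rho$ in the bounds (a) and (b) (Remark A.4).

Reversing the orientation reverses the current.

**Theorem 4.4.** *Let $\theta>0$, $d\ge2$ and $s=-1$. Let $L$ be $\beta/2$-smooth with $\|\nabla L(w)\|\le c\kappa\min(\|w\|,R)$ for all $w$, and let $\rho\le c\kappa R/\beta$. Then the losses $\ell_i=L+V_i$ average to $L$ and satisfy Assumptions 4.1 and 4.2. For every $w_0\ne0$, EG-SAM satisfies*

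$$\Pr\big(\|w_t\|\to\infty\big)\ge1-C\Big(\frac{\beta\rho}{\kappa\|w_0\|}\Big)^2 .$$

### 4.2 Matching Bounds on Quadratic Loss

In this section, $L(w)=\frac12w^\top Hw$, and the sample losses are arbitrary subject to Assumptions 4.1 and 4.2. The following Proposition extends the first-moment argument of Ziyin et al. (2023) to SAM and OG-SAM.

**Proposition 4.5.** *Let $\lambda_{\min}(H)=-\mu<0$, with unit eigenvector $v$.*

*(a) For SAM and OG-SAM, $\mathrm{ROA}\subset\{w:|\langle v,w\rangle|\le\beta\rho/\mu\}$.*

*(b) For SAM, if $x_0=\langle v,w_0\rangle>4\beta\rho/\mu$, then*

$$\Pr\Big(\langle v,w_t\rangle\le\tfrac12(1+\eta\mu)^tx_0\Big)\le25\big(e^{t\eta^2\nu^2/b}-1\big)\frac{\|w_0\|^2}{x_0^2}.$$

Part (b) shows that the separation concerns typical runs. Take $H=\mathrm{diag}(-\mu,\mu)$ with $\mu=c\kappa$, which is the source paper's motivating example up to scale. Use the samples of Theorem 4.3 with $L_1=0$ and $R=\infty$, start far out on the unstable axis, and run $\lceil M/(\eta\mu)\rceil$ steps for a fixed $M$. EG-SAM multiplies its mean squared distance by at most $Ce^{-M}$, up to the additive term in (a). On the same samples, SAM multiplies its distance by at least $2^{M-1}$, with probability tending to one as $\nu/\beta\to0$.

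We next show that the scale $\kappa$ cannot be enlarged. If $H$ has a negative eigenvalue, list its negative eigenvalues together with $0$ in increasing order. Let $(\lambda_-,\lambda_+)$ be a widest interval between consecutive entries, and let $\Gamma=\lambda_+-\lambda_-$. Let $\Pi$ project onto the eigenspaces with eigenvalue at most $\lambda_-$. If $H\succ0$, let $\Gamma=\lambda_{\min}(H)$.

**Theorem 4.6.** *Let $\theta\ge0$, and assume that $\Gamma\ge32\eta\nu(\theta\beta+\nu)/b$. Then (1) satisfies the following.*

*(a) If $H$ has a negative eigenvalue, then*

$$\mathrm{ROA}\subset\{w:\ \|\Pi w\|^2\le\|(I-\Pi)w\|^2+33(\beta\rho/\Gamma)^2\}.$$

*(b) If $H\succ0$, then $\mathbb E\|w_t\|^2\le(1-\eta\Gamma/2)^t\|w_0\|^2+66(\beta\rho/\Gamma)^2$ for every $w_0$.*

If $H$ has $k$ negative eigenvalues, then $\Gamma\ge|\lambda_{\min}(H)|/k$. Theorem 4.3, Proposition 4.5 and Theorem 4.6 therefore give the threshold.

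**Corollary 4.7.** *Let $d\ge2$, $R=\infty$ and $\|H\|\le\beta/2$. Suppose that $H$ has $k\ge1$ negative eigenvalues, the least being $-\mu$. For EG-SAM, sample losses satisfying Assumptions 4.1 and 4.2 with $\mathrm{ROA}=\mathbb R^d$ exist if $\mu\le c\kappa$, and do not exist if $\mu\ge32(1+\theta)k\kappa$. For SAM and OG-SAM, they do not exist for any $\mu>0$.*

The ordering of minima can also be reversed. Let $\nu\le c\beta/32$ and $R=\infty$, and add the functions $V_i$ with $s=-1$ to $L=\frac\lambda2\|w\|^2$. By Theorem 4.4, the flat minimum $\lambda=c\kappa$ has a bounded ROA under EG-SAM. By Theorem 4.6, every sharper minimum with $32(1+\theta)\kappa\le\lambda\le\beta/2$ has $\mathrm{ROA}=\mathbb R^d$. The same theorem with $\theta=0$ shows that SAM is attracted globally in both cases.

## 5 Conclusion

In this paper, we studied how far the ROA guarantees of lookahead SAM extend from the full-batch ODE to mini-batches. Below curvature of order $\eta\beta\nu/b$, a saddle can attract every trajectory and a flat minimum can repel. On quadratic losses this order is optimal, both for minima and for saddles with a bounded number of negative eigenvalues. OG-SAM, whose lookahead does not use the current batch, is never globally attracted in mean square by a quadratic saddle.

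These are worst-case results. The constants are not optimized, and we do not claim that such noise occurs in neural networks. We leave open the factor $k$ in Corollary 4.7, sampling without replacement, and the adaptive variant AO-SAM.

## References

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review.

G. Blankenship and G. C. Papanicolaou. Stability and control of stochastic systems with wide-band noise disturbances I. *SIAM Journal on Applied Mathematics*, 1978.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 1987.

P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. In *ICLR*, 2018.

T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. In *NeurIPS*, 2019.

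F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In *NeurIPS*, 2023.

E. M. Compagnoni, L. Biggio, A. Orvieto, F. N. Proske, H. Kersting, and A. Lucchi. An SDE for modeling SAM: Theory and insights. In *ICML*, 2023.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

H. Kim, J. Park, Y. Choi, and J. Lee. Stability analysis of sharpness-aware minimization. *arXiv:2301.06308*, 2023.

R. Landauer. Motion out of noisy states. *Journal of Statistical Physics*, 1988.

K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, and Y. Malitsky. Revisiting stochastic extragradient. In *AISTATS*, 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. *arXiv:1803.02999*, 2018.

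T. Yoon and N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. *arXiv:2608.06182*, 2026.

L. Ziyin, B. Li, J. B. Simon, and M. Ueda. SGD can converge to local maxima. In *ICLR*, 2022.

L. Ziyin, B. Li, T. Galanti, and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. *arXiv:2303.13093*, 2023.

## A Proofs

Constants in $O(\cdot)$ depend only on $\theta$. In particular, they do not depend on $\tau$ or $d$. Derivatives are measured in operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We write $w$ for the current iterate, $w^+$ for the next one, $r=\|w\|$ and $u=w/r$. Expectations in one-step estimates are conditional on the past.

The function $m$ is increasing and concave, with $m(0)=0$ and

$$m'=(m/r)^2=(1-m/R)^2\le1,\qquad \tfrac12\min(r,R)\le m\le\min(r,R).$$

Hence $r$, $m$ and $h$ change by bounded factors on the ball of radius $3r/4$ around $w$.

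### A.1 Properties of the Construction

We have $A\ge17/4$, $2\le g^2\le6$ and $|g'|\le1/\sqrt2$. Since $\delta\le1/20$, it follows that $|q|\le1$. The expression under the root in $p$ is thus at least $7.5/6-1=1/4$, and (3) is well defined.

**Lemma A.1.** *For $w\ne0$ and a uniform index $i$:*

*(a) $\nabla^kU_i=O(h^{2-k})$ for $0\le k\le3$.*

*(b) $\mathbb EU_i=0$, $\ \mathbb E\langle\nabla U_i,u\rangle^2=h^2A(z)$, and $\ \mathbb E\|\nabla U_i\|^2=h^2(A+B)(z)$.*

*Proof.* (a) Let $1\le k\le3$. Differentiating along lines and polarizing gives $\nabla^kr=O(r^{1-k})$ and $\nabla^kr^{-1}=O(r^{-1-k})$. Likewise, the $k$th derivatives of $\log r$ and $w^{(j)}/r$ are $O(r^{-k})$. These bounds are independent of $d$.

Since $1/m=1/r+1/R$, we get $\nabla^km^{\pm1}=O(m^{\pm1-k})$. Also, the $k$th derivatives of $z$ and $w^{(j)}/h$ are $O(\delta^{-1}m^{-k})=O(h^{-k})$.

For each $s$, $p$ is a fixed smooth function of $(z\bmod2\pi,\ m/R,\ \delta,\ 1/(d-1))$ on a compact set. So $p=O(1)$ and $\nabla^kp=O(h^{-k})$. From $\nabla P=ph^{-1}\nabla r$, we obtain $\nabla^kP=O(h^{-k})$. The product and chain rules applied to (3) give (a).

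(b) Let $\phi$ be the argument of the cosine in (3), and let $\mathbf e_j$ be the $j$th basis vector. Then

$$\nabla U_i=hq\cos\phi\;u-hg\sin\phi\;(h\nabla\phi),$$

$$h\nabla\phi=pu+l\sqrt{\tfrac d{d-1}}\Big[(\mathbf e_j-u^{(j)}u)+\frac mRu^{(j)}u\Big].$$

Averaging over $\varphi$ sends $\cos\phi$ and $\sin\phi\cos\phi$ to $0$, and sends $\cos^2\phi$ and $\sin^2\phi$ to $\frac12$. Averaging also over $l$ and $j$, the radial second moment is

$$\frac{h^2}2\Big[q^2+g^2\Big(p^2+\frac{(m/R)^2}{d-1}\Big)\Big]=h^2A .$$

The tangential second moment is $\frac12h^2g^2\cdot\frac d{d-1}(1-\frac1d)=h^2B$. □

By (a), $U_i$ is $C^1$ at the origin, and $\nabla U_i$ is globally $O(1)$-Lipschitz. For small $\tau$, each $V_i$ is therefore $\beta/2$-smooth, and $\|\nabla V_i\|=O(\tau^2\nu m)\le\nu\min(r,R)$. This proves the assertions about Assumptions 4.1 and 4.2 in Theorems 4.3 and 4.4.

### A.2 The Ratchet Inequality

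We use a Lyapunov function that oscillates with the noise, in the spirit of perturbed Lyapunov functions (Blankenship & Papanicolaou, 1978). Define

$$\Phi(w)=\int_0^r\omega f(z)\,dr\ \text{ with }\omega=m\quad(s=+1),\qquad \Phi(w)=\int_r^\infty\omega f(z)\,dr\ \text{ with }\omega=r^{-3}\quad(s=-1).$$

In both cases, $\nabla^k\omega=O(\omega m^{-k})$ for $k=1,2$. Since $\nabla z=su/h$ and $1/m=\delta/h$,

$$\nabla\Phi=s\omega fu,\qquad\nabla^2\Phi=\frac\omega h\big(f'uu^\top+O(\delta)\big),\qquad\nabla^3\Phi=O(\omega/h^2). \tag{4}$$

Let $\alpha=\tau\eta\beta$, so that $\eta V_i=\alpha U_i$. Note that

$$\alpha,\delta\le\tau,\qquad\alpha^2h/b=\tau^3\eta\kappa m. \tag{5}$$

Let $U_I$ denote the batch average of the $U_i$.

**Lemma A.2.** *Let $w\ne0$, and let $y$ be a fixed vector with $\|y\|\le r/2$. Put*

$$\xi=\nabla U_I(w),\qquad\hat w=w-y-\theta\alpha\xi,\qquad\hat\xi=\nabla U_I(\hat w).$$

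*For small $\tau$, both $\xi$ and $\hat\xi$ are $O(h)$, their $L^2$ norms are $O(h/\sqrt b)$, and*

$$\mathbb E\Phi(w-\alpha\hat\xi)\le\Phi(w)+\frac{\alpha^2\omega h}{2b}\Big[-\frac\theta6+O\Big(\tau+\frac{\|y\|}h\Big)\Big].$$

*Proof.* By Lemma A.1(a), $\xi=O(h)$. For small $\tau$, all points used below thus lie within $3r/4$ of $w$, and $\hat\xi=O(h)$.

Let $\xi_1=\nabla U_I(w-y)$ and $M=\nabla^2U_I(w-y)$. The variables $\xi$, $\xi_1$ and $M$ are averages of $b$ independent centered terms. Hence $\xi$ and $\xi_1$ have $L^2$ norm $O(h/\sqrt b)$, and $\|\xi_1-\xi\|_{L^2}=O(\|y\|/\sqrt b)$. Moreover, $\hat\xi-\xi_1=O(\alpha\|\xi\|)$. This gives the $L^2$ bound on $\hat\xi$.

Using $|\mathbb EX^2-\mathbb EY^2|\le\|X-Y\|_{L^2}\|X+Y\|_{L^2}$ and Lemma A.1(b), we also obtain

$$\mathbb E\langle\hat\xi,u\rangle^2=\frac{h^2}b\Big[A+O\Big(\tau+\frac{\|y\|}h\Big)\Big],\qquad\mathbb E\|\hat\xi\|^3=O(h^3/b). \tag{6}$$

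For the mean, Taylor's theorem gives $\hat\xi=\xi_1-\theta\alpha M\xi+O(\alpha^2\|\xi\|^2/h)$. Products from different batch positions have mean zero, so

$$\mathbb EM\xi=\frac1b\,\mathbb E\big[\nabla^2U_i(w-y)\nabla U_i(w)\big]=\frac1{2b}\nabla\,\mathbb E\|\nabla U_i(w)\|^2+O(\|y\|/b).$$

The last step uses $\nabla^3U_i=O(1/h)$ and $\nabla U_i=O(h)$. By Lemma A.1(b) and $0\le h'\le\delta$, the gradient on the right equals $h[s(A+B)'+O(\delta)]u$. Therefore,

$$\mathbb E\hat\xi=-\frac{\alpha h}{2b}\Big[\theta s(A+B)'u+O\Big(\tau+\frac{\|y\|}h\Big)\Big]. \tag{7}$$

Finally, expand $\Phi$ to second order at $w$. Equations (4), (6) and (7) give

$$\mathbb E\Phi(w-\alpha\hat\xi)-\Phi(w)=\frac{\alpha^2\omega h}{2b}\Big[\theta(A+B)'f+Af'+O\Big(\tau+\frac{\|y\|}h\Big)\Big],$$

and (2) completes the proof. □

Let $\gamma=c_0\kappa$ and $D=\beta\rho/\gamma$, where $c_0\in(0,1]$ will be chosen after $\tau$. We take $c\le c_0/2$, so that $\|\nabla L_0\|\le\gamma m$ everywhere. For Theorem 4.4, set $L_0=L$ and $L_1=0$.

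Put $G_0=\eta\nabla L_1(w)$. We apply Lemma A.2 with $y=\theta G_0$, which is allowed because $\|y\|\le\theta\eta\beta r\le r/2$. Put $G=\eta\nabla L_1(\hat w)$.

**Lemma A.3.** *The update (1) has the form $w^+=w-\alpha\hat\xi-G+e$, with $\|e\|\le\eta\gamma(3m+D)$.*

*Proof.* The gradient in (1) is evaluated at $\hat w-\theta\eta\nabla L_0(w)+\epsilon_t$. Moving this point to $\hat w$ changes the step by at most $\eta\beta(\theta\eta\gamma m+\rho)\le\eta\gamma(m/2+D)$. Next,

$$\eta\nabla\ell_I(\hat w)=\alpha\hat\xi+G+\eta\nabla L_0(\hat w).$$

The last term has norm at most $2\eta\gamma m$, since $\|\hat w\|\le2r$. □

### A.3 Proof of Theorem 4.3

Let $N=\alpha(\|\xi\|+\|\hat\xi\|)$ and $w'=w-\alpha\hat\xi$. At $w=0$, all of $\xi$, $\hat\xi$, $G_0$ and $G$ vanish, so the estimates below hold there without Lemma A.2.

*Step 1: the convex part barely increases the radius.* Smoothness of $L_1$ gives

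$$\|G-G_0\|\le\tfrac12(\|G_0\|+N). \tag{8}$$

By the triangle inequality, $\|G-G_0\|\le\|G\|+N$. Hence $\langle G_0,G\rangle\ge-N\|G\|$.

A convex $\beta$-smooth function minimized at $0$ satisfies $\langle x,\nabla L_1(x)\rangle\ge\|\nabla L_1(x)\|^2/\beta$ (Nesterov, 2004, Theorem 2.1.5). Thus $\langle\hat w,G\rangle\ge2\|G\|^2$. Since $w'=\hat w+\theta G_0+\theta\alpha\xi-\alpha\hat\xi$,

$$\|w'-G\|^2-\|w'\|^2\le-3\|G\|^2+2(2\theta+1)N\|G\|\le\tfrac13(2\theta+1)^2N^2 .$$

In particular, $\|w'-G\|\le2r$ for small $\tau$.

As a function of $r^2$, $\Phi$ has derivative $mf/(2r)\in[0,3^\theta/2]$. Also, $\|\nabla\Phi\|\le3^\theta m$ everywhere, and $m$ is $1$-Lipschitz. Therefore,

$$\Phi(w^+)\le\Phi(w')+O(N^2)+O\big((m+\|e\|)\|e\|\big). \tag{9}$$

*Step 2: descent of the convex part.* Write $w^+=w-(G_0+Z)$. By (8) and Lemma A.3, $\|Z\|\le\frac12\|G_0\|+\frac32N+\|e\|$. Smoothness and $\eta\beta\le1$ give

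$$\eta L_1(w^+)-\eta L_1(w)\le-\tfrac12\|G_0\|^2+\tfrac12\|Z\|^2\le-\tfrac14\|G_0\|^2+O(N^2+\|e\|^2). \tag{10}$$

*Step 3: combining the two estimates.* Define

$$K=\frac\alpha{b\delta}=\frac{\eta\beta^2}{b\nu},\qquad\Psi=\Phi+K\eta L_1,\qquad W=\frac{\alpha^2mh}b=\tau^3\eta\kappa m^2 .$$

Lemma A.2 states that

$$\mathbb E\Phi(w')\le\Phi(w)-\big(\tfrac\theta{12}-O(\tau)\big)W+O(K\alpha h\|G_0\|).$$

We bound the error terms in this inequality, (9) and (10) as follows.

- Since $K\alpha^2h^2=\alpha W$, Young's inequality bounds $O(K\alpha h\|G_0\|)$ by $\frac K8\|G_0\|^2+O(\tau W)$.
- Since $\mathbb EN^2=O(\alpha^2h^2/b)$, we have $(1+K)\mathbb EN^2=O((\delta+\alpha)W)=O(\tau W)$.
- We have $\eta\gamma\le1$ and $K\eta\gamma\le(\eta\beta)^3/b^2\le1$. By Lemma A.3, $(m+\|e\|)\|e\|+K\|e\|^2=O(\eta\gamma(m^2+D^2))$.

Adding $K$ times (10) to (9) now yields

$$\mathbb E\Psi(w^+)\le\Psi(w)-\big(\tfrac\theta{12}-O(\tau)\big)\tau^3\eta\kappa m^2-\tfrac K8\|G_0\|^2+O\big(\eta\gamma(m^2+D^2)\big).$$

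First fix $\tau$ so that the coefficient $\frac\theta{12}-O(\tau)$ is at least $\theta/24$. Then fix $c_0$ sufficiently small compared with $\theta\tau^3$. We obtain

$$\mathbb E\Psi(w^+)\le\Psi(w)-\eta\gamma m^2-\tfrac K8\|G_0\|^2+O(\eta\gamma D^2). \tag{11}$$

*Step 4: conclusion.* We have $\Psi\ge0$, and $\Psi(w_0)=O(\Delta_0)$ because $K\eta\le1/\nu$. Summing (11) and using $\min(r,R)\le2m$ proves (b). If $\rho=0$, the same sum gives $\mathbb E\sum_tm(\|w_t\|)^2<\infty$, which proves (c).

For (a), $m=r$, and so $r^2/2\le\Phi\le3^\theta r^2/2$. Convexity gives $\eta L_1(w)\le r\|G_0\|$. Using $K\eta\gamma\le1$,

$$\eta\gamma\,K\eta L_1(w)\le\tfrac12\big(K\|G_0\|^2+\eta\gamma r^2\big).$$

Thus $\eta\gamma\Psi=O(\eta\gamma r^2+K\|G_0\|^2)$. For small $c$, (11) becomes

$$\mathbb E\Psi(w^+)\le(1-c\eta\kappa)\Psi(w)+O(\eta\gamma D^2).$$

Iterating and using $\Psi\ge r^2/2$ proves (a). □

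**Remark A.4.** Fix $r_1>0$ and a smooth function $\chi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. The functions $\chi(r/r_1)U_i$ are $C^\infty$, sum to zero, and obey Lemma A.1(a). For small $\tau$, using them in (3) preserves both assumptions and changes each sample gradient by at most $\beta r_1$. One step of (1) then changes by at most $2\eta\beta r_1$. The proof uses $e$ only through its norm, so (a) and (b) hold with $\rho+2r_1$ in place of $\rho$.

### A.4 Proof of Theorem 4.4

Here $G_0=G=0$ and $1/(2r^2)\le\Phi\le3^\theta/(2r^2)$. The condition on $\rho$ gives $D\le R/2$. So $r>2D$ implies $m\ge D$, and then $\|e\|\le4\eta\gamma m$.

For small $\tau$ and $c_0$, both $w-\alpha\hat\xi$ and $w^+$ then lie within $r/2$ of $w$, where $\nabla\Phi=O(\omega)$. Choose $\tau$ and then $c_0$ as before. Lemma A.2 and (5) give, for $r>2D$,

$$\mathbb E\Phi(w^+)\le\Phi(w)-\tfrac\theta{24}\tau^3\eta\kappa\,\omega m+O(\eta\gamma\,\omega m)\le\Phi(w)-\eta\gamma\,\omega m. \tag{12}$$

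Let $t^*$ be the first time at which $\|w_t\|\le2D$. Then $\Phi(w_{t\wedge t^*})$ is a nonnegative supermartingale. If $D>0$, the maximal inequality gives

$$\Pr(t^*<\infty)\le8D^2\Phi(w_0)\le4\cdot3^\theta D^2/\|w_0\|^2 .$$

If $D=0$, then $t^*=\infty$, since $\|w^+\|\ge r/2$.

On $\{t^*=\infty\}$, $\Phi(w_t)$ almost surely has a finite limit. Since $\Phi$ is continuous and strictly decreasing in $r$, $\|w_t\|$ converges in $(0,\infty]$. By (12), $\sum_{t<t^*}(\omega m)(\|w_t\|)<\infty$ almost surely. This excludes a finite limit. □

### A.5 Proof of Proposition 4.5

(a) For both methods, $\hat w_t$ is determined before $I_t$ is drawn. The conditional mean of the update gradient is therefore within $\beta\rho$ of $H\hat w_t$. With $x_t=\mathbb E\langle v,w_t\rangle$,

$$x_t\ge x_{t-1}+\eta\mu\,\mathbb E\langle v,\hat w_t\rangle-\eta\beta\rho .$$

The expectation on the right equals $x_{t-1}$ for SAM and $2x_{t-1}-x_{t-2}$ for OG-SAM. If $x_0>\beta\rho/\mu$, induction shows that $x_t$ is increasing and that

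$$x_t-\beta\rho/\mu\ge(1+\eta\mu)^t(x_0-\beta\rho/\mu).$$

Hence $\mathbb E\|w_t\|^2\to\infty$. The same argument applies to $-v$.

(b) Let $a=1+\eta\mu=\|I-\eta H\|$ and $\sigma^2=\eta^2\nu^2/b$. The SAM update is $w_t=(I-\eta H)w_{t-1}+\zeta_t+e_t$. Here $\|e_t\|\le\eta\beta\rho$, and $\zeta_t$ is a martingale difference with conditional second moment at most $\sigma^2\|w_{t-1}\|^2$. Thus

$$\|w_t\|_{L^2}\le a\sqrt{1+\sigma^2}\,\|w_{t-1}\|_{L^2}+\eta\beta\rho .$$

Since $\sum_{j\ge1}a^{-j}\eta\beta\rho=\beta\rho/\mu\le x_0/4$, it follows that $\|w_t\|_{L^2}\le\frac54a^t(1+\sigma^2)^{t/2}\|w_0\|$. Now write

$$a^{-t}\langle v,w_t\rangle=x_0+\sum_{j=1}^ta^{-j}\langle v,\zeta_j\rangle+\sum_{j=1}^ta^{-j}\langle v,e_j\rangle .$$

The second sum has absolute value at most $x_0/4$. The first is centered, with variance at most $\frac{25}{16}((1+\sigma^2)^t-1)\|w_0\|^2$. Chebyshev's inequality at level $x_0/4$ gives the result. □

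### A.6 Proof of Theorem 4.6

In this section, $V_i=\ell_i-L$ denotes the noise of arbitrary admissible samples. Each $V_i$ is $2\beta$-smooth. Let $\psi(\lambda)=1-\eta\lambda+\theta\eta^2\lambda^2$ and $J=\psi(H)$, so that $\|J\|\le2$.

**Lemma A.5.** *Let $Q(w)=w^\top Sw$, where $S$ is symmetric and $\|S\|\le1$. Under the hypothesis of Theorem 4.6,*

$$|\mathbb EQ(w^+)-Q(Jw)|\le\tfrac38\eta\Gamma r^2+33\eta\beta^2\rho^2/\Gamma .$$

*Proof.* Let $\bar w=(I-\theta\eta H)w$. The lookahead point is $\hat w=\bar w-\theta\eta\nabla V_I(w)$. We have $w^+=Jw-\eta(\zeta+e)$, where $\|e\|\le\beta\rho$ and

$$\zeta=\nabla\ell_I(\hat w)-H\bar w=\big[\nabla\ell_I(\hat w)-\nabla\ell_I(\bar w)\big]+\nabla V_I(\bar w).$$

The bracket has norm at most $\frac12\|\nabla V_I(w)\|$, and $\|\bar w\|\le\frac32r$. Hence $\|\zeta\|_{L^2}\le2\nu r/\sqrt b$.

For the mean, we use a leave-one-out argument, as in algorithmic stability (Bousquet & Elisseeff, 2002). Let $i_1$ be the first index of the batch. Since $\mathbb E\hat w=\bar w$, exchangeability gives $\mathbb E\zeta=\mathbb E\nabla V_{i_1}(\hat w)$. The point $\hat w+\theta\eta\nabla V_{i_1}(w)/b$ is independent of $i_1$, so $\nabla V_{i_1}$ has mean zero there. Consequently,

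$$\|\mathbb E\zeta\|\le2\beta\cdot\theta\eta\nu r/b=2\theta\kappa r .$$

Expanding $Q$ gives

$$|\mathbb EQ(w^+)-Q(Jw)|\le4\eta r(2\theta\kappa r+\beta\rho)+2\eta^2(4\nu^2r^2/b+\beta^2\rho^2).$$

The terms in $r^2$ sum to at most $\eta\Gamma r^2/4$ by hypothesis. For the others, use $4r\beta\rho\le\Gamma r^2/8+32\beta^2\rho^2/\Gamma$ and $2\eta\le1/\beta\le1/\Gamma$. □

*Proof of Theorem 4.6.* (a) Let $Q(w)=\|\Pi w\|^2-\|(I-\Pi)w\|^2$ and $a=\psi(\lambda_+)\ge1$. We have $\psi'\le-\eta$ on $(-\infty,0]$, and $\frac12\le\psi\le1$ on $[0,\beta]$. So the eigenvalues of $J$ are at least $a+\eta\Gamma$ on the range of $\Pi$, and lie in $[0,a]$ on its orthogonal complement. Therefore,

$$Q(Jw)\ge(a^2+2\eta\Gamma)\|\Pi w\|^2-a^2\|(I-\Pi)w\|^2=(a^2+\eta\Gamma)Q(w)+\eta\Gamma r^2 .$$

With $Q_0=33(\beta\rho/\Gamma)^2$, Lemma A.5 yields

$$\mathbb EQ(w^+)-Q_0\ge(a^2+\eta\Gamma)\big(Q(w)-Q_0\big).$$

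If $Q(w_0)>Q_0$, then $\mathbb E\|w_t\|^2\ge\mathbb EQ(w_t)\to\infty$.

(b) On $[\Gamma,\beta]$, we have $0\le\psi\le1-\eta\Gamma/2$. Since $\eta\Gamma\le\frac12$, this gives $\|Jw\|^2\le(1-\frac78\eta\Gamma)r^2$. Lemma A.5 with $S=I$ yields

$$\mathbb E\|w^+\|^2\le(1-\eta\Gamma/2)r^2+33\eta\beta^2\rho^2/\Gamma,$$

and the result follows by iteration. □
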